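\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\fl}[1]{\left\lfloor #1\right\rfloor}

\begin{document}

\title{On the multiple knapsack polytope with partially divisible item sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Multiple Knapsack Problem is polynomially solvable when, of any two item sizes, one divides the other. In this paper only some of these divisibility relations are required, according to an arbitrary class of partial orders, and all the resulting problems are classified. The deciding parameter is the number $k$ of pairs of sizes exempt from divisibility. In the 0--1 case, if $k$ is bounded, the problem is polynomial and its polytope has a compact extended formulation. If $k$ is unbounded, the problem is NP-hard and no compact extended formulation exists. When the numbers of copies of the items are written in binary, the threshold lies between $k=1$ and $k=2$. For $k\le1$ the packable vectors are exactly the integer points of their convex hull, and a complete linear description of this hull is given. For every class with $k\ge2$ this property fails, and deciding whether the items fit is NP-hard.
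\end{abstract}

\section{Introduction}

An instance of the Bounded Multiple Knapsack Problem (MKP) consists of $n$ item types and $m$ knapsacks. Type $j$ has a positive integer size $s_j$, a rational value $v_j$ and $b_j$ available copies. Knapsack $i$ has an integer capacity $c_i\ge0$. All numbers are written in binary. One asks for a most valuable collection of items that can be assigned to the knapsacks within their capacities. The \emph{packing problem} asks only whether all the items can be assigned. It is the decision version of makespan minimization on uniformly related machines. In the \emph{0--1 case} all $b_j$ equal one, and the \emph{multiple knapsack polytope} $\mathcal P\subseteq[0,1]^n$ is the convex hull of the incidence vectors of the item sets that can be assigned.

The problem is called \emph{sequential} when the sizes are divisible, that is, when they form a chain under divisibility. Sequential single knapsack polyhedra were studied by Marcotte \cite{Mar}, Pochet and Wolsey \cite{PWo}, and Pochet and Weismantel \cite{PWe}, and bin packing with divisible sizes by Coffman, Garey and Johnson \cite{CGJ}. Detti gave a polynomial algorithm for the sequential MKP \cite{D09}, studied the convex hull of a set of its solutions that depends on the values \cite{D14}, and used it as a relaxation of the general problem \cite{D20}. Without divisibility, even a single knapsack polytope may have no compact extended formulation \cite{PV}. The packing problem is polynomial for two sizes \cite{MSS}, and for fixed numbers of sizes and of distinct capacities \cite{GR}. With arbitrary capacities, Kouteck\'y and Zink \cite{KZ} proved it NP-hard for six sizes. An algorithm for MKP that is pseudopolynomial for a fixed number of sizes is given in \cite{JOS}.

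In this paper it is determined how much divisibility is needed for a polynomial algorithm and for a compact description of the polytope. Two sizes are called \emph{incomparable} if neither divides the other. Divisibility hypotheses are expressed as follows.

\begin{definition}
A \emph{pattern} is a finite partially ordered set $\Pi$. An instance \emph{obeys} $\Pi$ if there is an injective map $\varphi$ from its set of distinct sizes to $\Pi$ such that $s$ divides $s'$ whenever $\varphi(s)<\varphi(s')$. It obeys a class $\C$ of patterns if it obeys some member of $\C$. The supremum, over $\Pi\in\C$, of the number of incomparable pairs of $\Pi$ is denoted by $k(\C)$.
\end{definition}

The class of all chains gives the sequential problem, and the class of all antichains gives the general problem. The following statements are proved for every class $\C$ (Theorems \ref{thm:main1} and \ref{thm:main2}).
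\begin{enumerate}
\item In the 0--1 case, if $k=k(\C)$ is finite, then MKP is polynomial and $\mathcal P$ has an extended formulation of size $mn^{O(k+1)}$. Otherwise the packing problem is NP-hard and, unconditionally, $\mathcal P$ has no extended formulation of polynomial size.
\item With general bounds $b_j$, the packing problem reduces to an explicit linear program if $k(\C)\le1$, and is NP-hard if $k(\C)\ge2$.
\item With general bounds $b_j$, MKP is polynomial if $k(\C)\le1$ and the number of elements above the incomparable pair is bounded. It is NP-hard in all other cases.
\end{enumerate}
The formulations do not depend on the values. They describe which items are taken, and an assignment to the knapsacks is recovered in polynomial time.

Section \ref{sec:basic} contains two basic properties. The 0--1 case with few incomparable pairs is solved in Section \ref{sec:dp}, and the convex hull for one incomparable pair is described in Section \ref{sec:hull}. Section \ref{sec:hard} contains the transformations from hard problems, and Section \ref{sec:class} the classification.

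\section{Basic properties}\label{sec:basic}

A vector $z=(z_s)$ of nonnegative integers, indexed by the distinct sizes, is \emph{packable} if $z_s$ items of each size $s$ can be assigned to the knapsacks. The set of packable vectors is denoted by $X$. It does not depend on the bounds $b_j$. A \emph{hole} is an integer point of $\conv X$ that is not in $X$. The symbol $[A]$ equals $1$ if the statement $A$ is true and $0$ otherwise.

The first proposition is well known and underlies \cite{CGJ,D09}.

\begin{proposition}\label{prop:chain}
If the sizes $d_1<\dots<d_l$ are divisible, then $z$ is packable if and only if
\[
\sum_{s\ge d_h}s z_s\le d_h\sum_{i=1}^m\fl{c_i/d_h}\qquad\text{for }h=1,\dots,l.
\]
\end{proposition}
\begin{proof}
Wherever the items larger than $d_h$ are placed, the number of items of size $d_h$ that still fit is $\sum_i\fl{c_i/d_h}-\sum_{s>d_h}sz_s/d_h$. This proves necessity. Sufficiency follows by placing the items in decreasing order of size.
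\end{proof}

Two kinds of size sets account for all the hard cases. A \emph{star of order $\nu$} consists of $\nu$ divisible sizes and one further size. A \emph{tower of order $\nu$} consists of $\nu$ layers of two sizes each, where every size divides all the sizes of the higher layers.

\begin{proposition}\label{prop:obs}
If $k(\C)\ge2$, then all stars of order $2$ obey $\C$ or all towers of order $2$ obey $\C$. If $k(\C)=\infty$, then all stars obey $\C$ or all towers obey $\C$.
\end{proposition}
\begin{proof}
Consider the graph whose edges are the incomparable pairs of a pattern $\Pi$. If a vertex has $\nu$ neighbours, every star of order $\nu$ obeys $\Pi$: map the further size to that vertex, and the chain to a linear extension of the neighbours.

Suppose that the graph has an induced matching with $\nu$ edges. Let $\{x,x'\}$ and $\{y,y'\}$ be two of them, with $x<y$. Then $x'<y$, since otherwise $x<y<x'$. Also $x,x'<y'$, since otherwise $y'<y$. Hence the $\nu$ pairs are linearly ordered, and every tower of order $\nu$ obeys $\Pi$.

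A graph with at least two edges has a vertex of degree at least two or an induced matching with two edges. In a graph with $k$ edges and maximum degree $\Delta$, a greedy choice gives an induced matching with at least $k/(2\Delta^2)$ edges. Both statements follow.
\end{proof}

\section{A new formulation for the 0--1 case}\label{sec:dp}

Consider a 0--1 instance with $n\ge2$ items and at most $k$ incomparable pairs of sizes. A size is \emph{exceptional} if it belongs to such a pair, and \emph{regular} otherwise. The set $E$ of exceptional sizes has at most $2k$ elements. Let $d_1<\dots<d_{l-1}$ be the regular sizes. Let $d_l$ be a common multiple of all the sizes that exceeds all sizes and capacities. The indices $1,\dots,l$ are called \emph{levels}. Every size smaller than $d_h$ divides $d_h$, and every larger size is a multiple of $d_h$. Let $E_h$ be the set of $s\in E$ for which $h$ is the first level with $d_h>s$.

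\subsection{Groups, loose items and borrows}

Small items are grouped into larger ones, as in \cite{D09}. Given an assignment and $s\in E_h$, form in each knapsack as many \emph{groups} of $d_h/s$ items of size $s$ as possible. Let $g_s$ be the total number of these groups, and let $y_{i,s}$ be the number of items of size $s$ left \emph{loose} in knapsack $i$. Then
\begin{equation}\label{eq:group}
z_s=\frac{d_h}{s}\,g_s+\sum_{i=1}^m y_{i,s},\qquad g_s\ge0,\qquad 0\le y_{i,s}<\frac{d_h}{s}\qquad\text{for } s\in E_h .
\end{equation}
Define
\[
\ell_{i,h}=\sum_{s\in E,\ s<d_h}s\,y_{i,s},\qquad
\beta_{i,h}=\fl{\frac{c_i}{d_h}}-\fl{\frac{c_i-\ell_{i,h}}{d_h}},\qquad
G_h=\sum_{i=1}^m\fl{\frac{c_i}{d_h}}-\sum_{s\ge d_h}\frac{s z_s}{d_h}.
\]
The \emph{borrow} $\beta_{i,h}$ is the number of slots of size $d_h$ that knapsack $i$ loses to its smaller loose items. It is nonnegative and at most the number of these items.

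\begin{lemma}\label{lem:form}
The vector $z$ is packable if and only if there are integers $g_s,y_{i,s}$ satisfying \eqref{eq:group} and
\begin{equation}\label{eq:level}
G_h\ \ge\ \sum_{s\in E_h}g_s+\sum_{i=1}^m\beta_{i,h}\qquad\text{for }h=1,\dots,l.
\end{equation}
\end{lemma}
\begin{proof}
Since $G_l=0$, inequality \eqref{eq:level} for $h=l$ says that there is no group of size $d_l$ and that $\ell_{i,l}\le c_i$ for all $i$. Both conditions hold in every assignment. Assuming them, apply Proposition \ref{prop:chain} to the regular items and the groups, with capacities $c_i-\ell_{i,l}$. As $d_h$ divides $\ell_{i,l}-\ell_{i,h}$,
\[
\fl{\frac{c_i-\ell_{i,l}}{d_h}}=\fl{\frac{c_i}{d_h}}-\beta_{i,h}-\frac{\ell_{i,l}-\ell_{i,h}}{d_h}.
\]
The regular items and groups of size at least $d_h$, together with the loose items larger than $d_h$, have total size $\sum_{s\ge d_h}sz_s+d_h\sum_{s\in E_h}g_s$. Hence the $h$-th inequality of Proposition \ref{prop:chain} is \eqref{eq:level}.
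\end{proof}

Each knapsack may occur in all the inequalities \eqref{eq:level}, so a dynamic program over the knapsacks would need $l$ counters. To avoid this, the knapsacks are cut into independent pieces.

\begin{definition}
A level $h<l$ is \emph{quiet} if $E_{h+1}=\emptyset$ and $\sum_{q\le h}|E_q|\,d_q\le d_h$. For a knapsack $i$, cut the list $1,\dots,l$ between $h$ and $h+1$ whenever $h$ is quiet and $(c_i\bmod d_{h+1})\ge d_h$. The resulting intervals $I$ are the \emph{pieces} of knapsack $i$. The \emph{variables} of $I$ are the $y_{i,s}$ with $s\in E_h$, $h\in I$. The \emph{borrow vector} of $I$ has entry $\beta_{i,h}$ for $h\in I$ and entry $0$ at the other levels.
\end{definition}

\begin{lemma}\label{lem:piece}
(i) At most $6k$ levels $h<l$ are not quiet.

(ii) The borrow vector of a piece depends only on the variables of that piece.

(iii) If $h$ is quiet and $h<\max I$, then entries $h$ and $h+1$ of the borrow vector of $I$ are equal.
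\end{lemma}
\begin{proof}
At most $|E|$ levels have $E_{h+1}\neq\emptyset$. Since $d_{h+1}\ge2d_h$, we have $\sum_h\sum_{q\le h}|E_q|d_q/d_h\le2|E|$. Hence at most $2|E|$ levels violate the second condition, and (i) follows.

Let $h$ be quiet and let $r=c_i\bmod d_{h+1}$. By \eqref{eq:group}, $\ell_{i,h+1}=\ell_{i,h}\le d_h$. If $r\ge d_h$, then $\beta_{i,h+1}=0$ for every choice of the variables. If $r<d_h$, then $r=c_i\bmod d_h$, and so $\beta_{i,h}=\beta_{i,h+1}=[\ell_{i,h}>r]$. The second case proves (iii) when $h,h+1\in I$. The first proves it when $h+1=\min I$. When $h+1<\min I$, both entries are zero.

For $q\ge h+1$, the size $d_{h+1}$ divides both $d_q$ and $\ell_{i,q}-\ell_{i,h+1}$. Therefore $\fl{(c_i-\ell_{i,q})/d_q}$ is determined by $\fl{(c_i-\ell_{i,h+1})/d_{h+1}}$ and $\ell_{i,q}-\ell_{i,h+1}$. At a cut, the first of these two numbers is constant. This proves (ii).
\end{proof}

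\subsection{Computing the optimal solutions and the polytope}

\begin{theorem}\label{thm:dp}
There is an acyclic digraph with $mn^{O(k+1)}$ arcs, some of them labelled by items, such that the label sets of the source--sink paths are exactly the item sets that can be assigned. No label is repeated on a path. For fixed $k$ the digraph can be built in polynomial time. Hence 0--1 MKP is polynomial for fixed $k$, and $\mathcal P$ has an extended formulation of size $mn^{O(k+1)}$.
\end{theorem}
\begin{proof}
A path represents the following sequence of decisions. First it takes or rejects the exceptional items one at a time, and chooses the numbers $g_s$. Then, for $h=l,l-1,\dots,1$, it performs three steps.
\begin{enumerate}
\item It takes or rejects the items of size $d_h$ one at a time, and computes $G_h$.
\item For each piece $I$ of each knapsack with $\max I=h$, one piece at a time, it chooses the variables of $I$ within the bounds in \eqref{eq:group}. The running sum of the $y_{i,s}$ is not allowed to exceed $z_s$.
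\item It checks inequality \eqref{eq:level} for level $h$. All the pieces containing $h$ have been processed at this point.
\end{enumerate}
At the end it checks the equations in \eqref{eq:group}. By Lemmas \ref{lem:form} and \ref{lem:piece}(ii), the paths that pass all checks select exactly the sets that can be assigned. It remains to bound the information stored in a node.

There are $O(mn)$ positions in the sequence, and step 1 uses one counter. The numbers $z_s$ and $g_s$ and the running sums of the $y_{i,s}$, for $s\in E$, take at most $(n+1)^{6k}$ values.

At level $h$ the node stores entries $1,\dots,h$ of the sum of the borrow vectors of the processed pieces. These entries lie between $0$ and $n$. Every processed piece has $\max I\ge h$. By Lemma \ref{lem:piece}(i) and (iii), consecutive stored entries differ in at most $6k$ fixed places. So there are at most $(n+1)^{6k+1}$ possible vectors.

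Finally, $G_h$ is computed from $G_{h+1}$, from $z_{d_h}$ and from the $z_s$ with $s\in E_{h+1}$. A negative value fails the check. If $G_h\ge2n$, then for every $q<h$ we have $d_qG_q\ge d_hG_h-nd_h\ge nd_q$. The right-hand side of \eqref{eq:level} is at most $n$ whenever \eqref{eq:group} holds, so all the remaining inequalities are satisfied. It therefore suffices to store a number in $\{0,\dots,2n-1\}$, or a flag recording that $2n$ has been reached.

Each node has $O((n+1)^{2k})$ outgoing arcs, which gives the stated size. An optimal solution is found by a longest path computation, and Proposition \ref{prop:chain} completes the assignment. By the usual passage from dynamic programs to linear programs \cite{MRC}, $\mathcal P$ is the image of the unit flow polytope of the digraph, where $x_j$ is the total flow on the arcs labelled $j$.
\end{proof}

The dependence of the exponent on $k$ cannot be removed from the running time unless $\mathrm{FPT}=\mathrm{W}[1]$. Indeed, the 0--1 packing problem is W[1]-hard with respect to the number of distinct sizes \cite{KZ}.

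\section{Description of the convex hull for one incomparable pair}\label{sec:hull}

In this section the bounds $b_j$ are arbitrary, and $\{a_1,a_2\}$ is the only incomparable pair. Let $L=\operatorname{lcm}(a_1,a_2)$. The other sizes form a chain of \emph{lower} sizes $e_1<\dots<e_p$, which divide both $a_1$ and $a_2$, and a chain of \emph{upper} sizes $u_1<\dots<u_q$, which are multiples of $L$. Either chain may be empty. We write $y=(z_{a_1},z_{a_2})$ and $w_h=z_{u_h}$.

\subsection{Knapsack polygons}

Let
\[
Y(c)=\{y\in\mathbb Z_+^2: a_1y_1+a_2y_2\le c\},\qquad P(c)=\conv Y(c),\qquad f_c(\lambda)=\max_{y\in P(c)}\lambda y .
\]
The polygon $T=P(L)$ is the triangle with vertices $0$, $(L/a_1,0)$ and $(0,L/a_2)$. All these polygons are down-closed in $\mathbb R_+^2$. This property is preserved by Minkowski sums and by convex hulls of unions.

\begin{lemma}\label{lem:block}
For $0\le r<L$ we have $P(r)+T\subseteq P(r+L)$, and $P(r+jL)=P(r+L)+(j-1)T$ for all integers $j\ge1$.
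\end{lemma}
\begin{proof}
The inclusion $P(c)+T\subseteq P(c+L)$ is clear. Let $j\ge2$ and let $y$ be a maximal point of $Y(r+jL)$, so that $a_1y_1+a_2y_2>2L-a_1$. If both $a_1y_1$ and $a_2y_2$ were smaller than $L$, their sum would be at most $2L-a_1-a_2$. Hence $y$ is the sum of a vertex of $T$ and a point of $Y(r+(j-1)L)$. The equality follows by down-closedness and induction.
\end{proof}

Define the \emph{gain} $\gamma_r(\lambda)=f_{r+L}(\lambda)-f_r(\lambda)-f_L(\lambda)\ge0$. By Lemma \ref{lem:block}, only the first free block of size $L$ in a knapsack produces a gain:
\begin{equation}\label{eq:gain}
f_{r+jL}(\lambda)=f_r(\lambda)+jf_L(\lambda)+[j\ge1]\,\gamma_r(\lambda).
\end{equation}

The next lemma is the known rounding property for two sizes (see \cite{Mar,MSS}).

\begin{lemma}\label{lem:round}
For any capacities $c'_i$, every integer point $y$ of $\sum_iP(c'_i)$ belongs to $\sum_iY(c'_i)$.
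\end{lemma}
\begin{proof}
Let $y^*$ be the highest point of the sum with $y_1^*=y_1$. It lies on a face that is a sum of parallel edges and vertices of the summands. Traversing these edges one at a time, we write $y^*$ as a sum of points of the $P(c_i')$, all but at most one of them integer. The remaining point has an integer first coordinate. Rounding its second coordinate down gives a decomposition of $(y_1,\fl{y_2^*})\ge y$. The surplus items are then removed.
\end{proof}

The key property is the following exchange lemma. It concerns moving a free block between two knapsacks of equal gain.

\begin{lemma}\label{lem:exch}
Let $\lambda\ge0$ and $0\le r,r'<L$. If $\gamma_r(\lambda)=\gamma_{r'}(\lambda)$, then some point maximizes $\lambda y$ over both $P(r+L)+P(r')$ and $P(r)+P(r'+L)$.
\end{lemma}
\begin{proof}
The two maxima are equal. If the gains are zero, take a maximizer over $P(r)+P(r')+T$, which is contained in both polygons.

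Suppose that the gains are positive. Let $x$ and $x+\delta$ be maximizers in $Y(r)$ and $Y(r+L)$, and define $x'$ and $\delta'$ in the same way for $r'$. We have $x_1+\delta_1<L/a_1$ and $x_2+\delta_2<L/a_2$, since otherwise subtracting a vertex of $T$ would show that the gain is zero. Thus each of $\lambda_1\delta_1$ and $\lambda_2\delta_2$ is at most $f_L(\lambda)$. Their sum is $f_L(\lambda)+\gamma_r(\lambda)>f_L(\lambda)$, so both are positive. Hence $\delta>0$, and likewise $\delta'>0$.

By symmetry, assume $a_1\delta'_1+a_2\delta'_2\le a_1\delta_1+a_2\delta_2$. Then $x+\delta'\in Y(r+L)$. The point $(x+\delta')+x'=x+(x'+\delta')$ lies in both polygons and attains the maximum.
\end{proof}

\subsection{The linear system}

Let $r_i=c_i\bmod L$, and define
\[
M_0=\{i: c_i\ge L\},\qquad M_h=\{i\in M_0:(c_i\bmod u_h)<L\}\quad\text{for }h=1,\dots,q.
\]
Then $M_0\supseteq M_1\supseteq\dots\supseteq M_q$. Reserving a block in a knapsack $i\in M_0$ costs one slot of size $u_h$ exactly when $i\in M_h$:
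\begin{equation}\label{eq:cost}
\fl{(c_i-L)/u_h}=\fl{c_i/u_h}-[i\in M_h].
\end{equation}
The numbers of blocks and of slots left free by the upper items are the affine functions
\[
K(w)=\sum_i\fl{c_i/L}-\sum_h\frac{u_hw_h}{L},\qquad
\sigma_h(w)=\sum_i\fl{c_i/u_h}-\sum_{h'\ge h}\frac{u_{h'}w_{h'}}{u_h}.
\]
Let $\Lambda$ consist of the two unit vectors and one outer normal for each edge of $T$, $P(r_i)$ and $P(r_i+L)$ whose outer normal is nonnegative. The vertices of an integer hull in fixed dimension can be listed in polynomial time \cite{CHKM,Har}, so $\Lambda$ can be computed in polynomial time. Consider the following system in $z$ and in auxiliary variables $\zeta_i$, $i\in M_0$:
\begin{align}
&z\ge0,\qquad 0\le\zeta\le1,\label{s1}\\
&\sum_{i\in M_h}\zeta_i\le\sigma_h(w)&&\text{for }h=1,\dots,q,\label{s2}\\
&\lambda y\le\sum_{i=1}^mf_{r_i}(\lambda)+K(w)f_L(\lambda)+\sum_{i\in M_0}\gamma_{r_i}(\lambda)\,\zeta_i&&\text{for }\lambda\in\Lambda,\label{s3}\\
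&\sum_{s\ge e_h}sz_s\le e_h\sum_{i=1}^m\fl{c_i/e_h}&&\text{for }h=1,\dots,p.\label{s4}
\end{align}
Both sides of \eqref{s3} are linear in $\lambda$ between consecutive directions of $\Lambda$. Hence \eqref{s3} implies the same inequality for every $\lambda\ge0$.

\begin{theorem}\label{thm:hull}
The projection of \eqref{s1}--\eqref{s4} onto $z$ is $\conv X$, and all its integer points are packable. The packing problem is solvable in polynomial time, and an assignment can be found when one exists.
\end{theorem}
\begin{proof}
(a) \emph{Validity.} Take an assignment. Let $r_i+j_iL$ be the capacity left in knapsack $i$ by the upper items, so that $\sum_ij_i=K(w)$, and set $\zeta_i=[j_i\ge1]$. The upper items still fit if each capacity with $\zeta_i=1$ is decreased by $L$. Proposition \ref{prop:chain} and \eqref{eq:cost} then give \eqref{s2}. Inequality \eqref{s3} follows from \eqref{eq:gain}. Inequality \eqref{s4} holds because $e_h$ divides all larger sizes.

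(b) \emph{Integer points.} Let $(z,\zeta)$ satisfy the system, with $z$ integer. The sets $R\subseteq M_0$ with $|R\cap M_h|\le\sigma_h(w)$ for $h=1,\dots,q$ are the independent sets of a matroid. Since the $M_h$ are nested, the constraint matrix is totally unimodular, and $\zeta$ is a convex combination of incidence vectors of independent sets.

Let $R$ be independent. By Proposition \ref{prop:chain} and \eqref{eq:cost}, the upper items can be assigned so as to leave capacities $r_i+j_iL$ with $j_i\ge1$ for $i\in R$. In particular $|R|\le K(w)$. By Lemma \ref{lem:block},
\[
Q_R:=\sum_{i\notin R}P(r_i)+\sum_{i\in R}P(r_i+L)+(K(w)-|R|)\,T\ \subseteq\ \sum_iP(r_i+j_iL).
\]
If $y\in Q_R$, then the items of sizes $a_1$ and $a_2$ can be added by Lemma \ref{lem:round}. All loads are then multiples of every lower size, so the lower items can be added by Proposition \ref{prop:chain} and \eqref{s4}. It remains to find $R$ with $y\in Q_R$.

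The maximum of $\lambda y$ over $Q_R$ is the right-hand side of \eqref{s3} evaluated at the incidence vector of $R$. The gains are nonnegative, so \eqref{s3} shows that $y$ lies in the down-closed polygon
\[
Q=\conv\bigcup_{R\text{ basis}}Q_R .
\]
Let $y^*$ be the highest point of $Q$ with $y_1^*=y_1$. It lies on a face $F$ of $Q$ that maximizes some nonzero $\lambda\ge0$. Give each $i\in M_0$ the weight $\gamma_{r_i}(\lambda)$, and let $F_R$ be the face of $Q_R$ that maximizes $\lambda$. Then $F$ is the convex hull of the faces $F_R$ of the bases of maximum weight.

By the symmetric exchange property of matroids \cite{Sch}, any two such bases are joined by a sequence of exchanges of two elements of equal weight. By Lemma \ref{lem:exch}, the faces $F_R$ of two consecutive bases intersect. The union of these faces is therefore a connected subset of a line, and so it equals $F$. Thus $y^*\in Q_R$ for some basis $R$, and $y\in Q_R$ by down-closedness.

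(c) \emph{Fractional points.} Let $(z,\zeta)$ be a rational solution, and let $\kappa$ be a positive integer such that $\kappa z$ is integer. Take $\kappa$ copies of every knapsack, and repeat each $\zeta_i$ accordingly. Then $\kappa z$ satisfies the system of the new instance. By (b) it is a sum of $\kappa$ points of $X$, so $z\in\conv X$.

(d) \emph{Algorithm.} Packability is decided by one linear program. The argument of (b) remains valid when some $\zeta_i$ are fixed to $0$ or $1$, by passing to a minor of the matroid. Hence the $\zeta_i$ can be fixed one at a time while the system stays feasible. This yields $R$, and the remaining steps of (b) take polynomial time.
\end{proof}

Applied to identical knapsacks, the theorem shows that cutting stock instances with at most one incomparable pair have the integer round-up property. Indeed, if the configuration linear program has value $\rho$, the demand vector lies in $\conv X$ for $\lceil\rho\rceil$ knapsacks. This contains the classical cases of divisible sizes and of two sizes \cite{Mar}.

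\medskip
\noindent\textbf{Example.} Take $a_1=2$, $a_2=3$, $u_1=6$, $u_2=12$, and capacities $6$ and $13$. Then $r_1=0$, $r_2=1$, $M_1=\{1,2\}$, $M_2=\{2\}$ and $K(w)=3-w_1-2w_2$. The set $\Lambda$ consists of the unit vectors and of $(1,1)$, $(2,3)$, $(1,2)$. The only nonzero gain on $\Lambda$ is $\gamma_1(2,3)=1$. Eliminating $\zeta$ shows that $\conv X$ is described by $z\ge0$, $w_2\le1$ and
\[
y_1+y_2+3w_1+6w_2\le9,\qquad y_1+2y_2+4w_1+8w_2\le12,\qquad 2y_1+3y_2+6w_1+13w_2\le19 .
\]

\subsection{Computing the optimal solutions}

\begin{theorem}\label{thm:opt}
For one incomparable pair and a fixed number $q$ of upper sizes, MKP is solvable in polynomial time.
\end{theorem}
\begin{proof}
Discard the types of nonpositive value. For the lower items we use the algorithm of \cite{D09}, which is also described in \cite[Section 2]{D14}. From these items and the remainders of the capacities modulo $e_p$, it computes in polynomial time a constant and a list of values of grouped items, with multiplicities. If the capacities contain $t$ slots of size $e_p$ in total, the optimum is that constant plus the sum of the $t$ largest values of the list, or of all of them if there are fewer. The other items do not change the remainders, and they leave
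\[
t=\sum_i\fl{c_i/e_p}-\Big(a_1y_1+a_2y_2+\sum_hu_hw_h\Big)\Big/e_p
\]
slots. If there are no lower sizes, this step is omitted.

Form a mixed integer program with constraints \eqref{s1}--\eqref{s3} and integer variables $y,w$. Add a continuous variable in $[0,b_j]$ for each type that is not lower, with sum $z_s$ over the types of size $s$. Add a continuous variable for each entry of the list, between zero and its multiplicity, with total at most $t$. Maximize the total value. For integer $y$ and $w$, the added variables have integer optimal values, so by Theorem \ref{thm:hull} this program solves MKP. It has $q+2$ integer variables, and mixed integer programs with a fixed number of integer variables are polynomially solvable \cite{Len}.
\end{proof}

\section{Problem transformations}\label{sec:hard}

\subsection{General bounds}

Let $p_1,\dots,p_m\ge2$ be integers with sum $\Sigma$, and let $0\le V\le\Sigma$ and $1\le\kappa\le m$. Deciding whether some set $S$ has $p(S):=\sum_{i\in S}p_i=V$ is NP-complete, with or without the condition $|S|=\kappa$ \cite{GJ}. As in \cite{KZ}, each number is represented by one knapsack. Put $a=\Sigma+1$ and $L=a(a+1)$.

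\begin{lemma}\label{lem:two}
The packing problem is NP-hard for stars of order $2$ and for towers of order $2$. In both cases there are instances with holes.
\end{lemma}
\begin{proof}
\emph{Stars.} Take the capacities $c_i=(p_i+1)a^2+a-p_i$ and the vector
\[
z_a=\kappa(a+1)-V,\qquad z_{a^2}=\Sigma-V+m-\kappa,\qquad z_{a^2+a-1}=V.
\]
If knapsack $i$ receives $j$ items of size $a^2+a-1$, its remaining capacity is
\[
\rho=(p_i+1-j)a^2-(j-1)a-(p_i-j).
\]
This is nonnegative exactly when $j\le p_i$, and in that case
\[
\fl{\rho/a^2}=p_i-j+[j=0],\qquad \fl{\rho/a}=(p_i+1)a-j(a+1)+[j=p_i].
\]
The numbers $j$ add up to $V$. By Proposition \ref{prop:chain}, the other items fit if and only if $j=0$ for at least $m-\kappa$ knapsacks and $j=p_i$ for at least $\kappa$ knapsacks. Hence $z$ is packable if and only if some $S$ has $|S|=\kappa$ and $p(S)=V$.

\emph{Towers.} Take the capacities $c_i=(p_i+1)aL+a-p_i$ and the vector
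\[
z_a=a(\kappa a-V),\qquad z_{a+1}=\kappa a-V,\qquad z_{aL}=\Sigma-V+m-\kappa,\qquad z_{(a+1)L}=V.
\]
Suppose that $|S|=\kappa$ and $p(S)=V$. Give each knapsack $i\notin S$ exactly $p_i+1$ items of size $aL$. Give each knapsack $i\in S$ exactly $p_i$ items of size $(a+1)L$. Its remaining capacity $(a-p_i)(L+1)$ is filled by $a-p_i$ items of size $a+1$ and $a(a-p_i)$ items of size $a$. This assigns $z$.

Conversely, take an assignment of $z$. Knapsack $i$ holds at most $p_i+1$ items of the upper layer. If it holds that many, they all have size $aL$, and the remaining capacity $a-p_i$ is unused. Let $S$ be the set of the other knapsacks. The upper layer has $\Sigma+m-\kappa$ items, so $|S|\le\kappa$. All items of size $(a+1)L$ are in $S$, so $p(S)\ge V$. The total capacity exceeds the total size by $(m-\kappa)a-(\Sigma-V)$, and this must be at least $\sum_{i\notin S}(a-p_i)$. Therefore $(\kappa-|S|)a+p(S)-V\le0$, which forces $|S|=\kappa$ and $p(S)=V$.

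\emph{Holes.} In both constructions $z$ is affine in $V$, while the sizes and capacities do not depend on $V$. For $p=(2,4)$ and $\kappa=1$, the values $V=2$ and $V=4$ give packable vectors, and $V=3$ does not.
\end{proof}

\begin{lemma}\label{lem:upper}
MKP is NP-hard for one incomparable pair and an unrestricted number of upper sizes.
\end{lemma}
\begin{proof}
Assume $p_1\le\dots\le p_m$. Take the sizes $a$, $a+1$ and $u_h=2^{h-1}L$ for $h=1,\dots,m$, and the capacities $c_i=u_i+p_i$. There are $V$ items of size $a+1$, and $\sum_ic_i$ items of every other size. The value of an item is twice its size, plus a bonus $\alpha_h=p_h+\sum_{h'<h}\alpha_{h'}$ if its size is $u_h$. Note that $\alpha_{h+1}\ge2\alpha_h$.

Suppose that knapsack $i$ holds $j_i$ items of size $a+1$, and let $S=\{i:j_i\ge1\}$. The load of knapsack $i$ is congruent to $j_i$ modulo $a$, so it is at most $u_i+\min\{j_i,p_i\}$. Its upper items have total size at most $u_i$, and less than $u_i$ if $i\in S$. Merging two equal upper items does not decrease the bonus. Hence the bonus of knapsack $i$ is at most $\alpha_i$, and at most $\sum_{h<i}\alpha_h=\alpha_i-p_i$ if $i\in S$. With $V_0=\sum_i(2u_i+\alpha_i)$, the total value is at most
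\[
V_0+2\min\{V,p(S)\}-p(S)\ \le\ V_0+V,
\]
and equality requires $p(S)=V$.

Conversely, let $p(S)=V$. Give each knapsack $i\notin S$ one item of size $u_i$. Give each knapsack $i\in S$ one item of each size $u_1,\dots,u_{i-1}$, together with $p_i$ items of size $a+1$ and $a+1-p_i$ items of size $a$. The total value is $V_0+V$.
\end{proof}

\subsection{The 0--1 case}

The preceding transformations use exponentially many items, so different ones are needed here. A \emph{triple system} consists of ordered triples $Q_1,\dots,Q_\mu$ of distinct elements of $\{1,\dots,\nu\}$, a nonempty set $U=\{\nu_0+1,\dots,\nu\}$ and a positive integer $\kappa\le\mu$. For $S\subseteq\{1,\dots,\mu\}$, let $\deg_e(S)$ be the number of $t\in S$ with $e\in Q_t$. A \emph{solution} is a set $S$ with $|S|=\kappa$ and $\deg_e(S)=1$ for all $e\in U$. Two cases are used.
\begin{itemize}
\item[(A)] The triples form an instance of three-dimensional matching, $\nu_0=0$ and $\kappa=\nu/3$. Deciding whether a solution exists is NP-complete \cite{GJ}.
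\item[(B)] The set $U$ is the vertex set of the complete graph on $2\kappa$ vertices, whose edges are numbered $1,\dots,\nu_0$. Each edge $e=uv$ gives the triple $(u,v,e)$. The vectors $(\deg_e(S))_{e\le\nu_0}$ of the solutions are the vertices of the perfect matching polytope. Every extended formulation of this polytope has $2^{\Omega(\kappa)}$ inequalities \cite{Rot}.
\end{itemize}

\begin{definition}
An \emph{encoding} computes from a triple system, in polynomial time, sizes, capacities, prescribed values for some of the entries $z_s$, and affine functions $\phi,\psi_1,\dots,\psi_\nu$ of $z$, such that the following hold.
\begin{itemize}
\item[(E1)] Every packable $z$ with the prescribed entries has $\phi(z)\ge0$. If $\phi(z)=0$, there is a solution $S$ with $\psi_e(z)=\deg_e(S)$ for all $e$.
\item[(E2)] For every solution $S$ there is a packable vector $z(S)$ with the prescribed entries, with $\phi(z(S))=0$ and with $\psi_e(z(S))=\deg_e(S)$ for all $e$. Its entries are bounded by a fixed polynomial in $\mu+\nu$.
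\item[(E3)] In case (A), a vector $\bar z$ can be computed in polynomial time such that $z(S)=\bar z$ for every solution $S$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:star}
There is an encoding whose sizes form a star, all but one of them being powers of two.
\end{lemma}
\begin{proof}
Take the sizes $4,4^2,\dots,4^\nu$ and $s^*$, and one knapsack for each triple, where
\[
s^*=2\cdot4^\nu+\sum_{e=1}^\nu4^{e-1},\qquad c_t=3\cdot4^\nu+2\sum_{e\notin Q_t}4^{e-1}.
\]
Since $s^*\le c_t<2s^*$, each knapsack has room for exactly one item of size $s^*$. Comparing the digits of $4^{e-1}$ shows that $(c_t\bmod4^e)<(s^*\bmod4^e)$ if and only if $e\in Q_t$. Hence
\[
\fl{(c_t-s^*)/4^e}=\fl{c_t/4^e}-\fl{s^*/4^e}-[e\in Q_t].
\]
Prescribe $z_{s^*}=\kappa$, and let
\[
\psi_e(z)=\sum_t\fl{c_t/4^e}-\kappa\fl{s^*/4^e}-\sum_{e'\ge e}4^{e'-e}z_{4^{e'}},\qquad \phi=\sum_e\psi_e-3\kappa .
\]
For $e\in U$, prescribe the unique entries $z_{4^e}$ that give $\psi_e=1$ for all $e\in U$.

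Suppose that the items of size $s^*$ occupy the knapsacks of a set $S$, with $|S|=\kappa$. By Proposition \ref{prop:chain}, the other items fit if and only if $\psi_e(z)\ge\deg_e(S)$ for all $e$. Since $\sum_e\deg_e(S)=3\kappa$, condition (E1) follows. For a solution $S$, filling the remaining capacities greedily with the largest powers of four gives equality for all $e$, with at most $3\mu$ items of each size. This proves (E2). In case (A) all entries are prescribed, which gives (E3).
\end{proof}

\begin{lemma}\label{lem:tower}
There is an encoding whose sizes form a tower.
\end{lemma}
\begin{proof}
The construction is given in the Appendix.
\end{proof}

\section{Classification of the divisibility patterns}\label{sec:class}

\begin{theorem}\label{thm:main1}
Let $\C$ be any class of patterns, and consider the 0--1 instances obeying $\C$.

(i) If $k=k(\C)$ is finite, then MKP is solvable in polynomial time, and $\mathcal P$ has an extended formulation of size $mn^{O(k+1)}$.

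(ii) If $k(\C)=\infty$, then the packing problem is NP-hard. Moreover, for an absolute constant $\varepsilon>0$, there are instances with arbitrarily large $n$ for which every extended formulation of $\mathcal P$ has at least $2^{(n+m)^\varepsilon}$ inequalities.
\end{theorem}
\begin{proof}
An instance obeying $\C$ has at most $k(\C)$ incomparable pairs, so (i) follows from Theorem \ref{thm:dp}. If $k(\C)=\infty$, Proposition \ref{prop:obs} and Lemmas \ref{lem:star} and \ref{lem:tower} give an encoding whose sizes obey $\C$.

In case (A), compute $\bar z$. Check that it is a nonnegative integer vector within the polynomial bound, that it has the prescribed entries and that $\phi(\bar z)=0$. If a check fails, there is no solution. Otherwise, by (E1)--(E3), a solution exists if and only if $\bar z$ is packable. Its polynomially many items can be listed one by one, so the packing problem is NP-hard.

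In case (B), supply the prescribed number of items of each prescribed size. For each other size, supply as many items as the polynomial bound of (E2). Then $n+m=\kappa^{O(1)}$, and the counts $z$ are linear functions of $x\in\mathcal P$. Setting $x_j=1$ for all items of the prescribed sizes defines a face of $\mathcal P$. On this face $\phi\ge0$ is valid, so $\phi=0$ defines a smaller face. By (E1) and (E2), the affine map $(\psi_e)_{e\le\nu_0}$ sends the latter onto the perfect matching polytope. Passing to faces and affine images does not increase the size of an extended formulation. Hence $\mathcal P$ requires $2^{\Omega(\kappa)}$ inequalities.
\end{proof}

\begin{theorem}\label{thm:main2}
Let $\C$ be any class of patterns, and consider the instances with general bounds obeying $\C$.

(i) If $k(\C)\le1$, then no instance has a hole, $\conv X$ has an extended formulation computable in polynomial time, and the packing problem is solvable in polynomial time.

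(ii) If $k(\C)\ge2$, then some instance has a hole, and the packing problem is NP-hard.

(iii) MKP is solvable in polynomial time if $k(\C)\le1$ and the number of elements above the incomparable pair is bounded over the patterns of $\C$ that have such a pair. Otherwise MKP is NP-hard.
\end{theorem}
\begin{proof}
For instances with one incomparable pair, (i) is Theorem \ref{thm:hull}. For divisible sizes it follows from Proposition \ref{prop:chain}, with the scaling argument in part (c) of the proof of that theorem. Part (ii) follows from Proposition \ref{prop:obs} and Lemma \ref{lem:two}.

In (iii), instances with divisible sizes are solved in \cite{D09}. In an instance with an incomparable pair, that pair is mapped to the incomparable pair of the pattern, and the upper sizes are mapped above it. Hence Theorem \ref{thm:opt} applies. If $k(\C)=1$ and the number of elements above the pair is unbounded, the instances of Lemma \ref{lem:upper} obey $\C$. If $k(\C)\ge2$, hardness follows from (ii).
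\end{proof}

\section{Appendix}
\subsection{Proof of Lemma \ref{lem:tower}}

\emph{The instance.} Put $D=4\nu$, $\theta=\mu+3D$ and $H=\theta+D+\nu$. Each knapsack $i$ has a \emph{bottom} $\eta_i$, a \emph{top} $\tau_i$ and a \emph{length} $\pi_i=\tau_i-\eta_i$. The triple $Q_t=(e_1,e_2,e_3)$ gives six knapsacks with bottom $t$. Three are \emph{positive}, with tops
\[
\theta+e_1,\qquad\theta+e_2,\qquad\theta+e_3,
\]
and three are \emph{negative}, with tops
\[
\theta+D+e_1,\qquad\theta+D+e_2,\qquad\theta-2D+e_3 .
\]
All tops exceed $\mu+D$. The positive and the negative knapsacks have the same total length $\bar\pi_t$.

No other subset of the six has total length $\bar\pi_t$. Indeed, the length of a subset of $j$ knapsacks differs from $\bar\pi_t$ by $(j-3)(\theta-t)+j'D+j''$, where $|j'|\le2$ and $|j''|\le3\nu<D$. Since $\theta-t\ge3D$, this vanishes only if $j=3$ and $j'=0$. The condition $j'=0$ means that all or none of the negative knapsacks are taken.

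Let $a=1+\sum_i\pi_i$ and $L=a(a+1)$. For $t=0,\dots,H$, layer $t$ has the \emph{small} size $aL^t$ and the \emph{large} size $(a+1)L^t$. Both divide $L^{t+1}$, so the sizes form a tower. The capacities are
\[
c_i=L^{\tau_i+1}+\pi_iL^{\eta_i}.
\]
No item of a layer above $\tau_i$ fits in knapsack $i$. Let $A_t(z)$ be the total size of the items of layer $t$, and define
\[
W_t(z)=\sum_{i:\,\tau_i\ge t}\fl{c_i/L^t}-L^{-t}\sum_{t'\ge t}A_{t'}(z)\qquad\text{for }t=0,\dots,H+1.
\]
In any assignment, $W_t$ is the number of slots of size $L^t$ left free by the layers $t,\dots,H$ in the knapsacks with $\tau_i\ge t$. Moreover, for a known constant $C_t$,
\begin{equation}\label{eq:layer}
L\,W_{t+1}(z)-W_t(z)=L^{-t}A_t(z)+C_t .
\end{equation}

\emph{A lower bound on the free slots.} Given an assignment, call knapsack $i$ \emph{open} if its items of the layers above $\eta_i$ have total size less than $L^{\tau_i+1}$. An open knapsack contributes at least $1$ to $W_t$ for each $t$ with $\eta_i<t\le\tau_i$. In a knapsack that is not open, those items have total size exactly $L^{\tau_i+1}$. No item of layer $\eta_i$ fits in the remaining space, because $\pi_i<a$. Such a knapsack therefore contributes $\pi_i$ to $W_{\eta_i}$. If $O$ is the set of open knapsacks, then
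\begin{equation}\label{eq:omega}
W_t(z)\ \ge\ \omega_t(O):=\rho_t(O)+\sum_{i\notin O,\ \eta_i=t}\pi_i,\qquad\text{where }\rho_t(O)=|\{i\in O:\eta_i<t\le\tau_i\}|.
\end{equation}
Whether it is open or not, knapsack $i$ contributes $\pi_i$ to $\sum_t\omega_t(O)$. Hence
\[
\phi(z):=\sum_{t=0}^HW_t(z)-\sum_i\pi_i
\]
is nonnegative on $X$, and $\phi(z)=0$ forces equality in all the inequalities \eqref{eq:omega}.

\emph{Attaining the bound.} Let $O$ be any set of knapsacks. Fill each knapsack $i\notin O$ with $a+1$ small items of layer $\tau_i$ and $(a+1)\pi_i$ small items of layer $\eta_i-1$. In each knapsack $i\in O$, for every $t$ with $\eta_i<t\le\tau_i$, put one small and $a-1$ large items of layer $t$. Their total size is $(L-1)L^t$. The space that remains is $(L+\pi_i)L^{\eta_i}$, and it is filled by $\pi_i$ large and $a+1-\pi_i$ small items of layer $\eta_i$.

This assignment has polynomially many items and attains equality in \eqref{eq:omega} for all $t$. Its number of large items of layer $t$ is
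\begin{equation}\label{eq:large}
(a-1)\rho_t(O)+\sum_{i\in O,\ \eta_i=t}\pi_i .
\end{equation}
By \eqref{eq:layer}, the number of small items of layer $t$ is determined by \eqref{eq:large}, $\omega_t(O)$ and $\omega_{t+1}(O)$.

\emph{Condition (E2).} For $S\subseteq\{1,\dots,\mu\}$, let $O(S)$ consist of the positive knapsacks of the triples in $S$ and the negative knapsacks of the other triples. Let $z(S)$ be the vector of the assignment just built for $O(S)$. For $O=O(S)$ we have $\omega_0=\rho_0=0$ and
\begin{align}
&\omega_t=3(t-1)+\bar\pi_t,\quad\rho_t=3(t-1)&&\text{for }t=1,\dots,\mu,\label{eq:low}\\
&\omega_t=\rho_t=|\{i\in O:\tau_i\ge t\}|&&\text{for }t>\mu.\label{eq:high}
\end{align}
In particular $\omega_{\mu+1}=3\mu$, and
\begin{equation}\label{eq:deg}
\omega_{\theta+e}=2(\mu-|S|)+\sum_{e'=e}^{\nu}\deg_{e'}(S)\qquad\text{for }e=1,\dots,\nu+1.
\end{equation}
Set $\psi_e=W_{\theta+e}-W_{\theta+e+1}$, so that $\psi_e(z(S))=\deg_e(S)$.

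Let $J=\{1,\dots,\mu\}\cup\{\theta+e:e\in U\}$. Define target values $\bar W_t=3(t-1)+\bar\pi_t$ for $1\le t\le\mu$, $\bar W_{\mu+1}=3\mu$, and $\bar W_{\theta+e}=2(\mu-\kappa)+\nu+1-e$ for $e\in U\cup\{\nu+1\}$. They lie in $[0,L)$, and they are the values of $\omega_t(O(S))$ for every solution $S$. For $t\in J$, prescribe $3(a-1)(t-1)+\bar\pi_t$ large items if $t\le\mu$, and $(a-1)\bar W_t$ large items otherwise. Prescribe the number of small items obtained from \eqref{eq:layer} with the target values. By \eqref{eq:large}, $z(S)$ has these entries for every solution $S$, which proves (E2).

\emph{Condition (E1).} Let $z$ be packable, with the prescribed entries and with $\phi(z)=0$. Then $W_t(z)=\omega_t(O)\in[0,L)$ for all $t$, where $O$ is the set of open knapsacks of an assignment. For $t\in J$, equation \eqref{eq:layer} gives $LW_{t+1}-W_t=L\bar W_{t+1}-\bar W_t$. Reducing modulo $L$ yields $W_t=\bar W_t$, and then $W_{t+1}=\bar W_{t+1}$.

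We show by induction on $t=1,\dots,\mu$ that the open knapsacks with bottom $t$ are the three positive or the three negative ones. If this holds below $t$, then $\rho_t(O)=3(t-1)$. The equation $\omega_t(O)=\bar W_t$ then says that the knapsacks with bottom $t$ that are not open have total length $\bar\pi_t$, and the claim for $t$ follows. Hence $O=O(S)$ for some $S$.

Equation \eqref{eq:deg} for $e=\nu+1$ now gives $|S|=\kappa$. Its consecutive differences give $\psi_e(z)=\deg_e(S)$ for all $e$, and $\deg_e(S)=1$ for $e\in U$. Thus $S$ is a solution.

\emph{Condition (E3).} In case (A), each element always occurs in the same position of a triple. For any solution and any element $e$, exactly one knapsack of $O(S)$ has top $\theta+e$. The number of knapsacks of $O(S)$ with the negative top of $e$, which is $\theta+D+e$ or $\theta-2D+e$, is one less than the number of triples containing $e$. So the number of knapsacks of $O(S)$ with each top is known in advance. By \eqref{eq:low} and \eqref{eq:high}, so are all the $\omega_t$ and $\rho_t$. Then \eqref{eq:layer} and \eqref{eq:large} give $\bar z$. \qed

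\end{document}
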